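# ASYMPTOTIC EQUIVALENCE BETWEEN CONTRACTING EVOLUTION SYSTEMS AND CONVEX GRADIENT FLOWS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which contracting evolution systems with continuous orbits in a separable Hilbert space are asymptotically equivalent to the gradient flow of a time-dependent convex function. In infinite dimension, all of them are. In $\mathbb R^n$, this happens exactly when the volume of every simplex spanned by $n+1$ orbits tends to zero, or the difference of any two orbits converges. In particular, one added dimension always suffices. When an equivalent gradient flow exists and the orbits are uniformly continuous, the gradient can be taken $L(t)$-Lipschitz for any locally bounded $L>0$ with $1/L$ integrable. This condition is sharp among nondecreasing $L$. Following the orbits from the initial time takes much more room: the least dimension in which convex gradient flows approximate all monotone flows of $\mathbb R^n$, uniformly for initial points in compact sets, lies between $\frac{13}{12}(n-1)$ and $2n+1$.

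*2020 Mathematics Subject Classification.* Primary 47H05; Secondary 47H20, 34G25, 52C25.

*Key words and phrases.* Monotone operators, almost-orbits, nonautonomous gradient flows, rigidity.

## 1. Introduction.

Among the differential inclusions
$$\dot x+A(t)x\ni0\tag{1.1}$$
governed by maximal monotone operators in a Hilbert space, a special place is held by those of the form
$$\dot x+\partial f_t(x)\ni0,\tag{1.2}$$
where each $f_t$ is convex.

In the autonomous case, the long-term behavior distinguishes the two classes. Bruck proved in [8] that the solutions of (1.2) converge weakly when the function has a minimizer, while those of (1.1) may rotate forever. Discretization distinguishes them too. By results of Passty [19] and of Sugimoto and Koizumi [20], proximal sequences reproduce the asymptotic behavior of a monotone flow when the stepsizes lie in $\ell^2\setminus\ell^1$. Güler showed in [14] that square-summability is unnecessary for subdifferentials.

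Alvarez and Peypouquet extended this kind of comparison in [2] to arbitrary *contracting evolution systems*, using the almost-orbits of Miyadera and Kobayasi [16]. They call two systems *asymptotically equivalent* if the orbits of each are almost-orbits of the other. They show that equivalent systems share their convergence properties, and they compare two inclusions (1.1) whose operators are close in an integral sense. Further sufficient conditions for convergence in (1.1) and (1.2) were given by Attouch, Cabot and Czarnecki [3].

Once this equivalence relation is available, one may ask whether it still distinguishes the two classes. *Which contracting evolution systems are asymptotically equivalent to one of the form (1.2)?* We have not found this question in the literature.

Our first aim is to answer it for systems with continuous orbits in separable Hilbert spaces. The only obstruction is the persistent rotation of a set of positive volume in a finite-dimensional space. Thus a unitary group on $\ell^2$ is equivalent to a convex gradient flow. A uniform rotation of the plane is not, but it becomes so when the plane is placed in $\mathbb R^3$. We also find how fast the curvature of $f_t$ has to grow.

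Our second aim is to decide whether one extra dimension also suffices to reproduce the transient behavior. It does not: the number of extra dimensions needed grows linearly with $n$, even for autonomous Lipschitz operators.

Other representations by gradients are known. Bárta, Chill and Fašangová [6] write equations that have a strict Lyapunov function as gradient systems by changing the metric. Here the metric is fixed and the potentials must be convex. Azagra, Le Gruyer and Mudarra [4] express Lipschitz maps as partial gradients on a product space. Closest to our work, Goujon [13] approximately interpolates finite nonexpansive data by compositions of proximal maps in a larger space; see also Murari, Furuya and Schönlieb [18]. Our upper estimate $2n+1$ is a version of such results for paths, and we include it to show that the lower estimate has the right order.

As for lower estimates, Cheng, Tan and Zheng [10], and independently Belk and Connelly (see [10]), showed that $2n$ dimensions may be needed to join two configurations of $\mathbb R^n$ by a continuous contraction. We borrow their idea of using rigid subconfigurations. Their obstruction does not apply here, because a monotone flow is already a continuous contraction in $\mathbb R^n$. We have to separate monotonicity from cyclic monotonicity, while allowing arbitrarily small and fast oscillations in the extra dimensions.

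Section 2 collects definitions and tools. Section 3 contains the characterization and the result on curvature. The dimension estimates are stated in section 4, and section 5 is devoted to their proofs.

## 2. Preliminaries.

Let $H$ be a real separable Hilbert space. Write $\Gamma(H)$ for the set of proper lower-semicontinuous convex functions on $H$, and $P_D$ for the projection onto a nonempty closed convex set $D$.

A *contracting evolution system* (*CES*) consists of nonempty closed convex sets $D_t$ and nonexpansive maps $U(t,s):D_s\to D_t$, $t\ge s\ge0$, with $U(s,s)=\mathrm{Id}$ and $U(t,s)U(s,r)=U(t,r)$. In [2] the domain is fixed. To compare systems with different domains, we set $U(t,s)x=U(t,s)P_{D_s}x$ for $x\in H$.

The *orbits* of $U$ are the functions $t\mapsto U(t,s)x$, and $U$ is *continuous* if its orbits are. A function $u$ from a half-line into $H$ is an *almost-orbit* if
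$$\lim_{t\to\infty}\sup_{h\ge0}\|u(t+h)-U(t+h,t)u(t)\|=0.$$
Two systems are *(asymptotically) equivalent* if the orbits of each are almost-orbits of the other.

**Lemma 2.1.** *A function $u$ is an almost-orbit of $U$ if, and only if, for each $\varepsilon>0$ there is an orbit $x$ with $\limsup_{t\to\infty}\|u(t)-x(t)\|\le\varepsilon$.*

*Proof.* For necessity, take $x=U(\cdot,t)u(t)$ with $t$ large. For sufficiency, note that
$$\|u(t+h)-U(t+h,t)u(t)\|\le\|u(t+h)-x(t+h)\|+\|x(t)-u(t)\|.\qquad\blacksquare$$

It follows that $x$ may be allowed to be an almost-orbit in this criterion. It also follows that two systems are equivalent exactly when they have the same almost-orbits.

A CES is a *subgradient system* if there are $f_t\in\Gamma(H)$ such that every orbit, after its initial time, is locally absolutely continuous and satisfies (1.2) almost everywhere. No regularity in $t$ is required of $f_t$.

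Suppose now that each $f_t$ is convex and differentiable on $H$ with an $L(t)$-Lipschitz gradient, and that $L$ and $t\mapsto\nabla f_t(x)$ are measurable and locally bounded. Then $\dot x=-\nabla f_t(x)$ defines a continuous CES on $H$. We call it a *gradient system with curvature at most $L$*.

**Lemma 2.2.** *Let $y_0,y_1,y_2$ be absolutely continuous solutions of (1.2), and set $r_{ij}=-\frac12\frac d{dt}\|y_i-y_j\|^2\ge0$. Almost everywhere,*
$$|\langle\dot y_1-\dot y_0,y_2-y_0\rangle|\le r_{01}+r_{02}+r_{12}.\tag{2.1}$$

*Proof.* The numbers $b_{ij}=f_t(y_j)-f_t(y_i)+\langle\dot y_i,y_j-y_i\rangle$ are nonnegative, and $b_{ij}+b_{ji}=r_{ij}$. The inner product equals $b_{12}-b_{10}-b_{02}$. ■

The next lemma is the classical estimate for the Yosida approximation (see [7]).

**Lemma 2.3.** *Let $g_t\in\Gamma(H)$, $L(t)>0$ and $f_t(x)=\min_y\{g_t(y)+\frac{L(t)}2\|x-y\|^2\}$. If $\dot z=-\nabla f_t(z)$ and $-\dot y\in\partial g_t(y)$, then almost everywhere*
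$$\frac12\frac d{dt}\|z-y\|^2\le-\frac{\langle\dot z-\dot y,\dot z\rangle}{L}\le\frac{\|\dot y\|^2}{4L}.\tag{2.2}$$

*Proof.* We have $-\dot z\in\partial g_t(z+\dot z/L)$. Monotonicity gives the first inequality, and completing the square gives the second. ■

Let $E$ be a finite-dimensional Euclidean space. A *frame* is a linear isometry of $E$ into $H$. A continuous, piecewise $C^1$ path of frames $R$ is *horizontal* if $R^*\dot R=0$. In that case each point $R(t)c$ moves orthogonally to $R(t)E$. Hence, if $C\subset E$ is closed and convex and $c\in C$, the curve $R(t)c$ solves (1.2) for the indicator function of $R(t)C$.

Dragging a point along a turning convex set is the mechanism of counterexamples such as Hundal's [15]. We combine it with the Chow–Rashevskii theorem [17, Chapter 2], in the following form. Suppose smooth vector fields $X_1,\dots,X_p$ on a manifold, together with their iterated brackets, span every tangent space. Then, for each $\varepsilon>0$, the points reached from a given point by following finitely many integral curves of the $\pm X_i$, for a total time less than $\varepsilon$, form a neighborhood of that point.

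**Lemma 2.4.** *Let $\dim E<\dim H$, let $Q$ be a continuous path of frames on a closed interval or half-line, and let $\varepsilon>0$. There is a horizontal path $R$ with $\sup_t\|R(t)-Q(t)\|\le\varepsilon$. If $Q$ is uniformly continuous, $\dot R$ can be taken bounded.*

*Proof.* We claim there is $\delta\in(0,\varepsilon/2)$ such that any two frames $Q_0,Q_1$ at distance at most $\delta$ are joined by a horizontal path of length at most $\varepsilon/2$.

Set $r=\dim E$ and $q=\min\{\dim H,2r+1\}>r$. Both ranges lie in a $q$-dimensional subspace. We may therefore assume that $H=\mathbb R^q$ and that $Q_0$ is the inclusion of $\mathbb R^r$. The matrices $X_i=e_ie_q^*-e_qe_i^*$, $i<q$, and their brackets span the skew-symmetric matrices. If $\dot O=\pm OX_i$ in $SO(q)$, then $OQ_0$ is horizontal, since $Q_0^*X_iQ_0=0$. The map $O\mapsto OQ_0$ is open, so the Chow–Rashevskii theorem gives the claim.

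Take a locally finite partition into intervals on which $Q$ oscillates by at most $\delta$. Join the values at consecutive nodes by such paths, run at constant speed. If $Q$ is uniformly continuous, the intervals can have equal length. ■

## 3. Asymptotic equivalence with gradient systems.

### 3.1. The set of almost-orbits.

In the long run, a CES acts on its almost-orbits like a rigid motion of a convex set. For semigroups, this principle goes back to Dafermos and Slemrod [11] and Bruck [9]; see also [16]. We need the following nonautonomous version.

**Proposition 3.1.** *Let $U$ be a continuous CES, $\mathcal A$ its set of almost-orbits, and $x_0$ an orbit.*

i) *The set $\mathcal A$ is convex. There is an affine map $c$ from $\mathcal A$ into a Hilbert space such that $c(x_0)=0$ and, for all finite families $u_i\in\mathcal A$ and $\alpha_i\in\mathbb R$,*
$$\lim_{t\to\infty}\Big\|\sum_i\alpha_i\big(u_i(t)-x_0(t)\big)\Big\|=\Big\|\sum_i\alpha_ic(u_i)\Big\|.\tag{3.1}$$

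ii) *There is a sequence of orbits whose images are dense in $c(\mathcal A)$.*

iii) *Let $x_1,\dots,x_k$ be orbits and let $E$ be the span of their images. There is a continuous path of frames $Q(t):E\to H$, defined for large $t$, such that*
$$u(t)-x_0(t)-Q(t)c(u)\to0\quad\text{whenever }u\in\mathcal A,\ c(u)\in E.\tag{3.2}$$
*The path $Q$ is uniformly continuous (resp. convergent) if the functions $x_i-x_0$ are.*

*Proof.* i) The distance between two orbits is nonincreasing. By Lemma 2.1, the limit $\rho=\lim\|u-v\|$ therefore exists for all $u,v\in\mathcal A$, as observed in [2, Lemma 3.1].

Let $w=(1-\alpha)u+\alpha v$ with $\alpha\in[0,1]$, and let $z=U(t+h,t)w(t)$. Uniformly in $h\ge0$,
$$\|z-u(t+h)\|\le\alpha\rho+o(1),\qquad\|z-v(t+h)\|\le(1-\alpha)\rho+o(1).$$
Evaluate at time $t+h$ the identity
$$\|z-w\|^2=(1-\alpha)\|z-u\|^2+\alpha\|z-v\|^2-\alpha(1-\alpha)\|u-v\|^2.$$
The right-hand side is at most $o(1)$, so $w\in\mathcal A$.

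By polarization, $\lim\langle u-x_0,v-x_0\rangle$ exists. It is a positive semidefinite kernel on $\mathcal A$, hence of the form $\langle c(u),c(v)\rangle$. This gives (3.1), which implies that $c$ is affine.

ii) Take the orbits starting at integer times from a countable dense subset of $H$, and use Lemma 2.1.

iii) Extract a basis of $E$ from the $c(x_i)$. Define a linear map $Y(t):E\to H$ on this basis by $Y(t)c(x_i)=x_i(t)-x_0(t)$. By (3.1), $Y^*Y\to\mathrm{Id}$ and $u-x_0-Yc(u)\to0$. Take $Q=Y(Y^*Y)^{-1/2}$. ■

We call the dimension of the span of $c(\mathcal A)$ the *rank* of $U$. It is at most $\dim H$. It is determined by the limit distances between almost-orbits, so equivalent systems have the same rank. In $\mathbb R^n$, the rank is less than $n$ exactly when the volume of every simplex spanned by $n+1$ orbits tends to zero.

### 3.2. The characterization.

**Theorem 3.2.** *For a continuous CES $U$ in a separable Hilbert space $H$, the following are equivalent:*

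i) *$U$ is equivalent to a subgradient system.*

ii) *$U$ is equivalent to a gradient system of the form*
$$f_t(x)=\frac{L(t)}2\operatorname{dist}(x,K_t)^2-\langle\dot a(t),x\rangle,\tag{3.3}$$
*where each $K_t$ is the convex hull of a finite set and $a$ is continuous and piecewise affine.*

iii) *$H$ is infinite-dimensional, or the rank of $U$ is less than $\dim H$, or the difference of any two orbits of $U$ converges strongly.*

*Proof.* Clearly ii) implies i).

i) $\Rightarrow$ iii). Suppose that $H=\mathbb R^n$ and that $U$ has rank $n$. An equivalent subgradient system $V$ also has rank $n$. Hence $V$ has orbits $y_0,\dots,y_n$ such that the matrix $Y(t)$ with columns $y_i(t)-y_0(t)$ has a bounded inverse for large $t$.

Let $y$ be any orbit of $V$. The functions $r_{ij}$ of Lemma 2.2 are integrable at infinity, so $Y^*(\dot y-\dot y_0)$ is integrable there by (2.1). Thus $\dot y-\dot y_0$ is integrable and $y-y_0$ converges. By Lemma 2.1, the difference of any two almost-orbits of $V$ converges. This applies to the orbits of $U$.

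iii) $\Rightarrow$ ii). Choose orbits $x_0,x_1,\dots$ whose images $c_i$ are dense in $c(\mathcal A)$, with $c_0=0$. Let $C_k$ and $E_k$ be the convex hull and the span of $c_0,\dots,c_k$. Let $Q_k(t):E_k\to H$ be given by Proposition 3.1. Fix a continuous piecewise affine function $a$ with $a-x_0\to0$.

For each $k\ge1$ there are a horizontal path $R_k(t):E_k\to H$ and a time $T_k$ such that
$$\|u(t)-a(t)-R_k(t)c(u)\|\le2^{-k}\quad\text{for }t\ge T_k,\ u\in\operatorname{conv}\{x_0,\dots,x_k\}.\tag{3.4}$$
In the first two cases of iii) we have $\dim E_k<\dim H$, and this follows from (3.2) and Lemma 2.4. In the third case, take the constant path $R_k=\lim_tQ_k(t)$.

Increase the $T_k$ so that $T_{k+1}\ge T_k+1$. Choose a measurable, locally bounded $L>0$ such that
$$\int_0^\infty L=\infty,\qquad\sup_{c\in C_k}\int_{T_k}^{T_{k+1}}\frac{\|\dot R_k(t)c\|^2}{L(t)}\,dt\le4^{-k}.\tag{3.5}$$
A sufficiently large constant on each interval will do. Set $K_t=a(t)+R_k(t)C_k$ on $[T_k,T_{k+1})$, and $K_t=\{a(t)\}$ before $T_1$. Let $V$ be the gradient system (3.3), and let $z$ be one of its orbits.

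On $[T_l,T_{l+1}]$, apply Lemma 2.3 to $z-a$ and $R_lc$, where $c\in C_l$ and $g_t$ is the indicator function of $R_l(t)C_l$. By (3.5), the distance between these two curves increases by at most $2^{-l}$ on any subinterval. By (3.4), the distance from $z$ to any $u\in\operatorname{conv}\{x_0,\dots,x_l\}$ increases by at most $3\cdot2^{-l}$. Summing over $l\ge k$, we obtain
$$\|z(t)-u(t)\|\le\|z(s)-u(s)\|+6\cdot2^{-k}\tag{3.6}$$
for $t\ge s\ge T_k$ in the domain of $z$ and $u\in\operatorname{conv}\{x_0,\dots,x_k\}$.

Taking $z(s)=x_i(s)$ shows that each $x_i$ is an almost-orbit of $V$. By density and Lemma 2.1, so is every orbit of $U$.

Conversely, let $z$ be any orbit of $V$. Since $a(t)\in K_t$, the first inequality in (2.2), applied to $z-a$ and $0$, gives
$$\frac12\frac d{dt}\|z-a\|^2\le-L\operatorname{dist}(z,K_t)^2.$$
As $\int L=\infty$, for every $\varepsilon>0$ there are arbitrarily large $s$ with $\operatorname{dist}(z(s),K_s)\le\varepsilon$. If $s\in[T_k,T_{k+1})$, then (3.4) provides $u\in\operatorname{conv}\{x_0,\dots,x_k\}\subset\mathcal A$ with $\|z(s)-u(s)\|\le\varepsilon+2^{-k}$. By (3.6), $\limsup\|z-u\|\le\varepsilon+7\cdot2^{-k}$. Lemma 2.1 shows that $z\in\mathcal A$. ■

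**Corollary 3.3.** *Every continuous CES in $\mathbb R^n$, regarded as a CES with domains in $\mathbb R^n\times\{0\}$, is equivalent to a gradient system on $\mathbb R^{n+1}$.*

**Example 3.1.** Let $A$ be a monotone $n\times n$ matrix. Its flow multiplies volumes by $e^{-t\operatorname{tr}A}$, and $\operatorname{tr}A=0$ only if $A$ is skew-symmetric. The flow is therefore equivalent to a convex gradient flow if, and only if, $A$ is not a nonzero skew-symmetric matrix. For instance, the system $\dot x_1=x_2$, $\dot x_2=-x_1$ is not equivalent to one. It becomes so when the uncoupled equation $\dot x_3=-x_3$ is added. □

### 3.3. Growth of the curvature.

**Theorem 3.4.** *Let $U$ satisfy the conditions of Theorem 3.2, and let $L:[0,\infty)\to(0,\infty)$ be measurable and locally bounded.*

i) *If the orbits of $U$ are uniformly continuous and $\int_0^\infty dt/L(t)<\infty$, then $U$ is equivalent to a gradient system with curvature at most $L$.*

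ii) *Suppose $U(t,s)=S(t-s)$ for a semigroup $S$ with a fixed point, and $S(t+h)x-S(t)x\not\to0$ for some $x$ and $h>0$. If $L$ is nondecreasing, then $U$ is equivalent to a gradient system with curvature at most $L$ if, and only if, $\int_0^\infty dt/L(t)<\infty$.*

*Proof.* i) By Proposition 3.1 and Lemma 2.4, each $\dot R_k$ in the previous proof can be taken bounded. The second condition in (3.5) then holds for the given $L$ once the $T_k$ are large enough. The first follows from the Cauchy–Schwarz inequality.

ii) The function $t\mapsto\|S(t+h)x-S(t)x\|$ is nonincreasing for all $h$ and $x$. In particular, the orbits are uniformly continuous, so i) gives sufficiency.

For the given $h$ and $x$, this function is bounded below by some $\rho>0$. Suppose an equivalent gradient system with curvature at most $L$ exists. By Lemma 2.1, we can approximate $S(\cdot)x$ and the fixed point by two of its orbits, whose difference $\zeta$ satisfies $\|\zeta(t+h)-\zeta(t)\|\ge\rho/2$ for large $t$.

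The Baillon–Haddad theorem [5] says that an $L$-Lipschitz gradient of a convex function is $1/L$-cocoercive. Hence $\frac12\frac d{dt}\|\zeta\|^2\le-\|\dot\zeta\|^2/L$, and for large $k_0$,
$$\infty>\sum_{k\ge k_0}\int_{kh}^{(k+1)h}\frac{\|\dot\zeta\|^2}L\ge\frac{\rho^2}{4h}\sum_{k\ge k_0}\frac1{L((k+1)h)}.$$
Since $L$ is nondecreasing, $1/L$ is integrable. ■

## 4. Dimension estimates.

Asymptotic equivalence ignores what happens in bounded time. We now ask for a gradient system whose orbits stay close to the given ones from the start. Throughout, $\mathbb R^n$ is identified with a subspace of $\mathbb R^N$ for $N\ge n$.

### 4.1. Upper estimate.

**Theorem 4.1.** *Let $U$ be a continuous CES in $\mathbb R^n$, let $K\subset D_0$ be compact, and let $\varepsilon>0$. There is a gradient system $V$ on $\mathbb R^{2n+1}$ such that*
$$\|V(t,0)x-U(t,0)x\|\le\varepsilon\quad\text{for all }t\ge0,\ x\in K.$$

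### 4.2. Lower estimate.

**Theorem 4.2.** *Let $n\le N<\frac{13}{12}(n-1)$. There are a Lipschitz monotone operator on $\mathbb R^n$ with semigroup $S$, a finite set $K\subset\mathbb R^n$ and $\varepsilon>0$ with the following property. For every family $f_t\in\Gamma(\mathbb R^N)$ and all absolutely continuous solutions $y_x:[0,1]\to\mathbb R^N$, $x\in K$, of (1.2),*
$$\max_{x\in K}\max_{0\le t\le1}\|y_x(t)-S(t)x\|\ge\varepsilon.$$

**Remark 4.3.** The number of extra dimensions needed is thus of exact order $n$, whereas one is enough in Corollary 3.3. We do not know the best constant between $13/12$ and $2$. □

## 5. Proofs of the estimates.

### 5.1. Upper estimate.

Set $H=\mathbb R^n\times\mathbb R^n\times\mathbb R$. Call a continuous curve $\gamma:[a,b]\to H^m$ *traceable* if it is a uniform limit of $m$-tuples of orbits, each tuple belonging to one gradient system.

Traceability is preserved by uniform limits, isometries of $H$ and increasing affine changes of time. It is also preserved by concatenation, because gradient systems do not amplify the mismatch at a junction.

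By Lemma 2.3 with a large constant $L$, a piecewise $C^1$ tuple of solutions of $-\dot y\in\partial g_t(y)$ is traceable whenever the resolvents of $\partial g_t$ depend continuously on $t$. Together with Lemma 2.4, this shows that $(Q(t)w_i)_{i\le m}$ is traceable for all $w_i\in\mathbb R^{2n}$ and every continuous path of frames $Q(t):\mathbb R^{2n}\to H$.

The curve in the next lemma is Alexander's [1].

**Lemma 5.1.** *Let $p_i,q_i\in\mathbb R^n$ satisfy $\|q_i-q_j\|\le\|p_i-p_j\|$ for all $i,j\le m$. Then*
$$\gamma_i(s)=\big(p_i+\sin^2\!s\,(q_i-p_i),\ \sin s\cos s\,(q_i-p_i),\ 0\big),\qquad0\le s\le\pi/2,$$
*is traceable. Each $\gamma_i$ joins $p_i$ to $q_i$ and stays within $\|q_i-p_i\|$ of $p_i$.*

*Proof.* Let $w_i(s)=(\cos s\,p_i,\sin s\,q_i,0)$. The numbers
$$\beta_{ij}=-\langle\dot w_i,w_j\rangle=\sin s\cos s\,\big(\langle p_i,p_j\rangle-\langle q_i,q_j\rangle\big)$$
satisfy $2\beta_{ij}\le\beta_{ii}+\beta_{jj}$. Define $g_s(z)=\max_i\{-\langle\dot w_i,z\rangle-\beta_{ii}/2\}$. At $z=w_j$ the maximum is attained by $i=j$. Hence $-\dot w_j\in\partial g_s(w_j)$, and $w$ is traceable.

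We have $\gamma(s)=O_sw(s)$, where
$$O_s(x,y,r)=(x\cos s+y\sin s,\ y\cos s-x\sin s,\ r).$$
On each interval $[s_k,s_{k+1}]$ of a partition, run first through $O_{s_k}w(s)$ and then through $O_sw(s_{k+1})$, at double speed. Both pieces are traceable. The resulting curves converge uniformly to $\gamma$ as the mesh tends to zero. ■

*Proof of Theorem 4.1.* Let $\gamma$ be the tuple of orbits starting from a finite $\varepsilon/4$-net of $K$. Apply Lemma 5.1 between consecutive nodes of finer and finer partitions. This shows that $\gamma$ is traceable on each $[k,k+1]$.

Approximate it there within $\varepsilon2^{-k-3}$, and concatenate the gradient systems. On the net, the error is at most $2\sum_{k\ge0}\varepsilon2^{-k-3}=\varepsilon/2$. Nonexpansiveness gives the result on $K$. ■

### 5.2. Lower estimate.

The hypothesis forces $n\ge14$. If $n$ is odd, we work in $\mathbb R^{n-1}$ and extend the operator by zero in the last coordinate. We may therefore assume that
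$$n\ge14\text{ is even},\qquad N=n+d,\qquad0\le12d<n.$$

We construct two rigid bodies in monotone relative motion. The inner products between them change by a matrix of rank $n$. A subgradient flow that keeps both bodies rigid can only change these inner products by a matrix of rank at most $2d$ at each instant. The difficulty is to show that such changes cannot accumulate to the required one.

The first lemma uses the classical neighborliness of the moment curve (see Gale [12]).

**Lemma 5.2.** *There are finite spanning sets $X,\mathcal N\subset\mathbb R^n$ such that:*

a) *no nonzero quadratic form vanishes on $X$;*

b) *$\langle x,\nu\rangle\le0$ for all $x\in X$ and $\nu\in\mathcal N$;*

c) *for each $F\subset X$ with at most $d+1$ elements, $\mathcal N\cap F^\perp$ spans $F^\perp$.*

*Proof.* Start with $n(n+1)/2$ distinct points on the curve $(1,t,\dots,t^{n-1})$. Let $F$ consist of at most $d+1$ of them, with parameters $t_i$. The polynomial $-\prod_i(t-t_i)^2$ has degree at most $2d+2\le n-1$. Its coefficient vector is orthogonal to $F$ and has negative inner product with the other points.

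Since $F$ is linearly independent, such a vector still exists after a small perturbation of the points. A generic perturbation ensures a), because the matrices $xx^*$ span the symmetric matrices. Call the resulting set $X$. By a), it spans $\mathbb R^n$.

For each $F$, including $F=\emptyset$, the vectors in $F^\perp$ that are negative on $X\setminus F$ form a nonempty open subset of $F^\perp$. Choose a basis of $F^\perp$ in it, and let $\mathcal N$ be the union of these bases. ■

Fix an orthogonal skew-symmetric $n\times n$ matrix $J$. On the index set $\{0\}\sqcup X\sqcup\mathcal N$, define
$$(p_0,v_0)=(0,0),\qquad(p_x,v_x)=(x,0),\qquad(p_\nu,v_\nu)=(J\nu,\nu).$$
The quantity $\langle v_i-v_j,p_i-p_j\rangle$ equals $-\langle x,\nu\rangle\ge0$ for a pair $\{x,\nu\}$, and vanishes for all other pairs. Thus the $(p_i,v_i)$ form a monotone set. Call a pair *tight* if this quantity is zero.

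Let $m=|X|+|\mathcal N|>N$. We write $m\times m$ matrices in blocks according to $\mathbb R^m=\mathbb R^X\times\mathbb R^{\mathcal N}$, and use the operator norm. For nonzero indices $i,j$, set
$$G^0_{ij}=\langle p_i,p_j\rangle,\qquad\Delta^0_{ij}=\langle v_i,p_j\rangle+\langle v_j,p_i\rangle.$$
The matrix $G^0$ has rank $n$. Its kernel $Z$ projects onto both $\mathbb R^X$ and $\mathbb R^{\mathcal N}$, because $X$ and $J\mathcal N$ span $\mathbb R^n$. The diagonal blocks of $\Delta^0$ vanish, and its upper right block $\omega=(\langle x,\nu\rangle)$ has rank $n$.

Let $e_i$ be the basis vectors of $\mathbb R^m$, and put $e_0=0$. For a symmetric matrix $E$, define the seminorm
$$\tau(E)=\sum_{\{i,j\}\text{ tight}}|\langle E(e_i-e_j),e_i-e_j\rangle|.$$
Then $\tau(E)=0$ means that the diagonal blocks of $E$ vanish and that $E_{12}(x,\nu)=0$ whenever $\langle x,\nu\rangle=0$.

Let $\mathcal R$ be the closed cone of symmetric matrices $E$ such that $\tau(E)=0$ and the bilinear form of $E$ has rank at most $2d$ on $Z\times Z$. The form of $\Delta^0$ vanishes on $Z\times Z$, so $\Delta^0\in\mathcal R$.

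**Lemma 5.3.** *For each $E\in\mathcal R$ there is a unique real number $\theta(E)$ with*
$$\operatorname{rank}\big(E_{12}-\theta(E)\omega\big)\le4d.$$
*The function $\theta$ is continuous and homogeneous, and $\theta(\Delta^0)=1$. Moreover, $\theta(E+E')=\theta(E)+\theta(E')$ whenever $E$, $E'$ and $E+E'$ belong to $\mathcal R$.*

*Proof.* Let $Z_1\subset\mathbb R^X$ and $Z_2\subset\mathbb R^{\mathcal N}$ be the spaces of linear relations among the elements of $X$ and of $\mathcal N$. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto them.

The subspace $Z_1\times\{0\}$ of $Z$ is totally isotropic for $E$. Its image in the quotient of $Z$ by the radical of the form therefore has dimension at most $d$. Since $Z$ projects onto $\mathbb R^{\mathcal N}$, we get $\operatorname{rank}(\Pi_1E_{12})\le d$. Likewise, $\operatorname{rank}(E_{12}\Pi_2)\le d$.

Now write
$$E_{12}=(\mathrm{Id}-\Pi_1)E_{12}(\mathrm{Id}-\Pi_2)+\Pi_1E_{12}(\mathrm{Id}-\Pi_2)+E_{12}\Pi_2.$$
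The spaces $Z_1^\perp$ and $Z_2^\perp$ consist of restrictions of linear functions. So this decomposition takes the form
$$E_{12}(x,\nu)=\langle Bx+\alpha(x),\nu\rangle+T(x,\nu).\tag{5.1}$$
Here $B$ is linear, $\alpha$ takes its values in a subspace $V_0$ of dimension at most $d$, and $\operatorname{rank}T\le d$.

Choose $F=\{x_1,\dots,x_s\}\subset X$, with $s\le d+1$ as large as possible, such that the $2s$ vectors $x_i,Bx_i$ are independent modulo $V_0$. The vectors $Bx_i+\alpha(x_i)$ are then independent modulo the span of $F$. By Lemma 5.2 c), the first term of (5.1) has rank $s$ on $F\times(\mathcal N\cap F^\perp)$. But $E_{12}$ vanishes there, so $s\le\operatorname{rank}T\le d$.

Let $V$ be spanned by $V_0$, the $x_i$ and the $Bx_i$, so that $\dim V\le3d$. Let $\pi$ be the orthogonal projection onto $V^\perp$. By maximality, $\pi x\wedge\pi Bx=0$ for all $x\in X$. The coordinates of this expression are quadratic forms in $x$, so Lemma 5.2 a) extends the identity to $\mathbb R^n$.

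In particular, every nonzero vector of $V^\perp$ is an eigenvector of $\pi B$. Hence $\pi B$ acts on $V^\perp$ as a scalar $\theta$. Taking $x=v+w$ with $v\in V$ and $w\in V^\perp$ gives $w\wedge\pi Bv=0$. As $\dim V^\perp\ge2$, this forces $\pi Bv=0$. Thus $B-\theta\,\mathrm{Id}$ has its range in $V$, and (5.1) gives $\operatorname{rank}(E_{12}-\theta\omega)\le4d$.

Uniqueness, homogeneity and additivity follow from $\operatorname{rank}\omega=n>12d$. If $E_k\to E$ in $\mathcal R$, then $\theta(E_k)$ is bounded, since otherwise $\omega$ would be a limit of matrices of rank at most $4d$. By uniqueness, its only cluster point is $\theta(E)$. ■

Using Tietze's theorem on the unit sphere, we extend $\theta$ to a continuous, positively homogeneous function on all symmetric matrices.

An *arc* is a tuple $(y_i)$ of absolutely continuous solutions of one inclusion (1.2) in $\mathbb R^N$, indexed by $\{0\}\sqcup X\sqcup\mathcal N$ and defined on a compact interval. Its Gram matrix
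$$G(t)=\big(\langle y_i(t)-y_0(t),y_j(t)-y_0(t)\rangle\big)$$
has eigenvalues $\lambda_1(t)\ge\dots\ge\lambda_m(t)\ge0$, with $\lambda_{N+1}=0$. For $I=[s,t]$, put $\Delta_I=G(s)-G(t)$. Mutual distances are nonincreasing, so
$$\tau(\Delta_I)=\int_I\tau(\dot G),\qquad\int_I\|\dot G\|\le C_0\|\Delta_I\|,\tag{5.2}$$
where $C_0$ depends only on $m$.

The arc is *slow* if $\|\dot G\|\le1$ almost everywhere. Its eigenvalues are then $1$-Lipschitz. A sequence of slow arcs on intervals $I_k$ is *critical*, with *slope* $E$, if
$$\max_{I_k}\|G_k-G^0\|\to0,\qquad\frac{\Delta_{I_k}}{|I_k|}\to E,\qquad\tau(E)=0.$$

**Lemma 5.4.** i) *The slope of a critical sequence belongs to $\mathcal R$.*

ii) *For every $\kappa>0$ there are $\delta,C'>0$ such that every slow arc with $\|G-G^0\|\le\delta$ satisfies*
$$|\theta(-\dot G)|\le\kappa+C'\tau(\dot G)\quad\text{almost everywhere}.\tag{5.3}$$

*Proof.* Both parts use the following observation. If matrices of rank at most $N$ converge to $G^0$, we can choose $(m-N)$-dimensional subspaces of their kernels. Along a subsequence, these converge to a subspace of codimension $d$ in $Z$.

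i) The form $G(s)-G(t)$ is nonpositive on $\ker G(s)$ and nonnegative on $\ker G(t)$. By the observation, the form of the slope on $Z$ has at most $d$ positive and at most $d$ negative eigenvalues.

ii) Since $\theta$ is bounded on the unit ball, it suffices to prove that $\theta(-\dot G)\to0$ along any sequence of arcs and times at which (1.2) holds, $\|\dot G\|\le1$, $G\to G^0$ and $\tau(\dot G)\to0$.

Set $M_{ij}=-\langle\dot y_i-\dot y_0,y_j-y_0\rangle$. Then $-\dot G=M+M^*$, and $M$ vanishes on $\ker G$. By (2.1), the matrices $M$ are bounded and their diagonal blocks tend to zero.

Let $M$ now denote any cluster point. It has zero diagonal blocks and vanishes on a subspace $W$ of codimension $d$ in $Z$. The form of $M+M^*$ vanishes on $W\times W$, so $M+M^*\in\mathcal R$. The projections of $W$ have codimension at most $d$ in $\mathbb R^X$ and in $\mathbb R^{\mathcal N}$. Hence $M_{12}$ and $M_{21}$ have rank at most $d$. Lemma 5.3 gives $\theta(M+M^*)=0$. ■

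We cannot simply integrate (5.3), because $\theta$ is not linear. We shall replace it by linear functions adapted to the scales of the eigenvalues of $G$. The next lemma separates these scales.

**Lemma 5.5.** *For every $\kappa>0$ there is $c>0$ with the following property. If $\lambda:[0,\ell]\to[0,\infty)$ is $1$-Lipschitz, then $\{\lambda>0\}$ is a countable union of nonoverlapping compact intervals $I$ such that*
$$\min_I\lambda\ge c|I|,\qquad\sum_I\sum_{t\in\partial I}\lambda(t)\le\kappa\ell+\lambda(0)+\lambda(\ell).$$

*Proof.* Put $\Lambda=2/\kappa$. On a component $\Omega$ of $\{\lambda>0\}$, let $h$ be a primitive of $1/\lambda$. It is unbounded near any endpoint of $\Omega$ at which $\lambda$ vanishes.

Cut $\Omega$ at the points where $h\in u+\Lambda\mathbb Z$. Averaged over $u\in[0,\Lambda)$, the sum of the values of $\lambda$ at the cuts is $\Lambda^{-1}\int_\Omega\lambda\,dh=|\Omega|/\Lambda$. Choose $u$ for which the sum is no larger. Each cut is an endpoint of at most two intervals, which gives the second inequality.

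Finally, $|d\log\lambda/dh|\le1$, so $|I|=\int_I\lambda\,dh\le\Lambda e^\Lambda\min_I\lambda$. ■

**Lemma 5.6.** *Let $n\le j\le N+1$. If a critical sequence with slope $E$ satisfies $\min_{I_k}\lambda_j/|I_k|\to\infty$, then $\theta(E)=0$.*

*Proof.* We use downward induction on $j$. The statement is vacuous for $j=N+1$. Assume it holds for $j+1$, and write $\lambda=\lambda_{j+1}$. We pass to subsequences freely.

*Step 1: consequences of the induction hypothesis.* Consider any critical sequence, on intervals $[0,\ell_k]$. We may assume that, uniformly for $s\in[0,1]$,
$$\frac{G_k(0)-G_k(s\ell_k)}{\ell_k}\to\overline\Delta(s),\qquad\frac{\lambda(s\ell_k)}{\ell_k}\to\overline\lambda(s),$$
where $\overline\lambda$ is either Lipschitz or identically $+\infty$.

By (5.2), the restrictions to $[s\ell_k,t\ell_k]$ form a critical sequence whenever $s<t$. Set $g=\theta\circ\overline\Delta$. Lemmas 5.3 and 5.4 i) give
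$$g(t)-g(s)=\theta\big(\overline\Delta(t)-\overline\Delta(s)\big).$$

Suppose $\overline\lambda(s)>0$, and let $t_p\to s$ with $t_p\ne s$. For each $p$, take $k=k(p)$ very large and restrict the $k$-th arc to the interval between $s\ell_k$ and $t_p\ell_k$. We can arrange that its normalized increment is within $1/p$ of $(\overline\Delta(t_p)-\overline\Delta(s))/(t_p-s)$, and that the ratio of $\min\lambda$ to the length of the interval tends to infinity. Every subsequence along which these increments converge is critical. The induction hypothesis therefore gives $(g(t_p)-g(s))/(t_p-s)\to0$.

Thus $g'(s)=0$. Since $g$ is continuous, it is constant on the closure of each component of $\{\overline\lambda>0\}$. This has two consequences.

First, $\theta$ vanishes on the slope of every critical sequence with $\min_{I_k}\lambda\ge c|I_k|$, for any fixed $c>0$. Arguing by contradiction, we obtain the following uniform statement. Given $c,\kappa>0$, there are $\delta,C'>0$ such that
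$$|\theta(\Delta_I)|\le\kappa|I|+C'\tau(\Delta_I)\tag{5.4}$$
for every slow arc on $I$ with $\|G-G^0\|\le\delta$ and $\min_I\lambda\ge c|I|$.

Second, return to the sequence in the statement. If $\overline\lambda$ has at most one zero, then $\theta(E)=g(1)-g(0)=0$. Otherwise, let $a<b$ be its first and last zeros. Then $\theta(E)=g(b)-g(a)$, and we can restrict the arcs to $[a\ell_k,b\ell_k]$. We may therefore assume that
$$\lambda(0)+\lambda(\ell_k)=o(\ell_k).\tag{5.5}$$

*Step 2: a linear substitute for $\theta$.* By (5.5), $\lambda_{j+1}=O(\ell_k)$ on the whole interval, while $\lambda_j/\ell_k\to\infty$. Let $W_k(t)$ be spanned by the eigenvectors of $G_k(t)$ for $\lambda_{j+1},\dots,\lambda_m$.

A unit vector $w\in W_k(t)$ satisfies $\langle G_k(0)w,w\rangle=O(\ell_k)$. Its squared distance to $W_k(0)$ is thus $O(\ell_k/\lambda_j(0))$, which tends to zero. We may hence assume that $W_k(t)$ converges to a subspace $W$, uniformly in $t$. Since $j\ge n$, we have $W\subset Z$, with codimension $j-n\le d$.

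For a symmetric matrix $B$, write $\|B\|_W=\max\{|\langle Bw,w\rangle|:w\in W,\ \|w\|=1\}$. The form $\Delta_{[s,t]}$ is at most $\lambda(s)$ on unit vectors of $W_k(s)$, and at least $-\lambda(t)$ on unit vectors of $W_k(t)$. Its norm is at most $t-s$. Consequently, for some $\varepsilon_k\to0$,
$$\|\Delta_{[s,t]}\|_W\le\lambda(s)+\lambda(t)+\varepsilon_k(t-s).\tag{5.6}$$
Differentiating at nonisolated points of $\{\lambda=0\}$, we also get
$$\|\dot G_k\|_W\le\varepsilon_k\quad\text{almost everywhere on }\{\lambda=0\}.\tag{5.7}$$

The set $\mathcal T=\{B:\tau(B)=\|B\|_W=0\}$ is a linear space contained in $\mathcal R$. By Lemma 5.3, $\theta$ is linear on it. Let $\varphi$ be a linear extension of $\theta|_{\mathcal T}$ to all symmetric matrices. By (5.5) and (5.6), $E\in\mathcal T$. It remains to prove that $\varphi(E)=0$.

*Step 3: summation.* Let $\eta>0$. The function $\varphi$ vanishes wherever $|\theta|+\tau+\|\cdot\|_W$ does. By compactness of the unit sphere, there is $C>0$ such that
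$$|\varphi(B)|\le\eta\|B\|+C\big(|\theta(B)|+\tau(B)+\|B\|_W\big)\tag{5.8}$$
for all symmetric $B$.

Put $\kappa=\eta/C$ and apply Lemma 5.5 to $\lambda$ on $[0,\ell_k]$. The resulting constant $c$ does not depend on $k$, and
$$\Delta_{[0,\ell_k]}=\sum_I\Delta_I+\int_{\{\lambda=0\}}(-\dot G_k).$$
Apply (5.8) to each term and to the integrand. For large $k$, we can use (5.4) and (5.6) on the intervals, and (5.3) and (5.7) on $\{\lambda=0\}$. With (5.2) and Lemma 5.5, this yields
$$|\varphi(\Delta_{[0,\ell_k]})|\le\eta\ell_k+C\Big[2\kappa\ell_k+(C'+1)\tau(\Delta_{[0,\ell_k]})+\varepsilon_k\ell_k+\lambda(0)+\lambda(\ell_k)\Big],$$
where $C'$ is independent of $k$. Divide by $\ell_k$ and let $k\to\infty$ to obtain $|\varphi(E)|\le3\eta$. Since $\eta$ is arbitrary, the induction is complete. ■

*Proof of Theorem 4.2.* Extend the monotone set $\{(p_i,v_i)\}$ to a maximal monotone operator $A$ on $\mathbb R^n$. For $\mu>0$, its Yosida approximation $A_\mu$ is monotone and Lipschitz, and $A_\mu(p_i+\mu v_i)=v_i$. The Gram matrix of the orbits of $A_\mu$ starting at the points $p_i+\mu v_i$ therefore satisfies
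$$G(0)=G^0+O(\mu),\qquad-\dot G(0)=\Delta^0+O(\mu).$$

We claim that the theorem holds for $A_\mu$ and $K=\{p_i+\mu v_i\}$ when $\mu$ is small. Otherwise, for a sequence $\mu_k\to0$, these tuples of orbits are uniform limits of arcs. Choose $h_k\to0$ sufficiently fast, and approximate the $k$-th tuple within $h_k^2$. We obtain arcs on $[0,h_k]$ with
$$\max\|G_k-G^0\|\to0,\qquad\Delta_{[0,h_k]}/h_k\to\Delta^0.$$

Use $\int_0^t(1+\|\dot G_k\|)$ as the new time. This only multiplies $f_t$ by a positive factor, and it makes the arcs slow. By (5.2), the new lengths satisfy $h_k\le\ell_k=O(h_k)$. A subsequence is thus critical, with slope $\rho\Delta^0$ for some $\rho>0$.

Since $G^0$ has rank $n$ and $\ell_k\to0$, Lemma 5.6 applies with $j=n$. It gives $0=\theta(\rho\Delta^0)=\rho$, a contradiction. ■

## REFERENCES

[1] Alexander R (1985): Lipschitzian mappings and total mean curvature of polyhedral surfaces I. *Trans. Amer. Math. Soc.*, **288**, 661-678.

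[2] Alvarez F, Peypouquet J (2009): Asymptotic equivalence and Kobayashi-type estimates for nonautonomous monotone operators in Banach spaces. *Discrete Contin. Dyn. Syst.*, **25**, 1109-1128.

[3] Attouch H, Cabot A, Czarnecki MO (2016): Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. arXiv:1601.00767.

[4] Azagra D, Le Gruyer E, Mudarra C (2018): Kirszbraun's theorem via an explicit formula. arXiv:1810.10288.

[5] Baillon JB, Haddad G (1977): Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.*, **26**, 137-150.

[6] Bárta T, Chill R, Fašangová E (2012): Every ordinary differential equation with a strict Lyapunov function is a gradient system. *Monatsh. Math.*, **166**, 57-72.

[7] Brézis H (1973): "Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert". North-Holland, Amsterdam.

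[8] Bruck RE (1975): Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *J. Funct. Anal.*, **18**, 15-26.

[9] Bruck RE (1979): A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces. *Israel J. Math.*, **32**, 107-116.

[10] Cheng H, Tan SP, Zheng Y (2011): On continuous expansions of configurations of points in Euclidean space. arXiv:1107.0140.

[11] Dafermos CM, Slemrod M (1973): Asymptotic behavior of nonlinear contraction semigroups. *J. Funct. Anal.*, **13**, 97-106.

[12] Gale D (1963): Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.*, **7**, 225-232.

[13] Goujon A (2026): Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.

[14] Güler O (1991): On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, **29**, 403-419.

[15] Hundal H (2004): An alternating projection that does not converge in norm. *Nonlinear Anal.*, **57**, 35-61.

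[16] Miyadera I, Kobayasi K (1982): On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces. *Nonlinear Anal.*, **6**, 349-365.

[17] Montgomery R (2002): "A tour of subriemannian geometries, their geodesics and applications". American Mathematical Society, Providence.

[18] Murari D, Furuya T, Schönlieb CB (2026): Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.

[19] Passty G (1981): Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing. *Houston J. Math.*, **7**, 103-110.

[20] Sugimoto T, Koizumi M (1983): On the asymptotic behavior of a nonlinear contraction semigroup and the resolvent iteration. *Proc. Japan Acad. Ser. A Math. Sci.*, **59**, 238-240.
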